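# A Sharp Speed Limit for Oversmoothing in Graph-Coupled Oscillator Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph-Coupled Oscillator Networks (GraphCON) were introduced with the claim that they mitigate oversmoothing, because their constant steady states are not exponentially stable. We replace this local statement by a global inequality. On any connected graph with $v$ nodes, for arbitrary couplings, weights and activations, almost every input satisfies
$$(v-1)\kappa\le v\hat\alpha+2\Lambda .$$
Here $\kappa$ is the decay rate of the Dirichlet energy, $\hat\alpha$ is the damping per layer, and $\Lambda$ is the growth rate of the mean feature. Both coefficients are optimal, already for ReLU graph convolutions. Consequently, undamped GraphCON with a bounded activation avoids oversmoothing for almost every input. With a noisy input, it retains a fixed amount of energy for exponentially many layers in $v$. Conversely, the damped ReLU model with uniform coupling oversmooths for every input when $\alpha>1/\sqrt5$. This includes the whole range $\alpha\ge1/2$ of the original claim.

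## 1. Introduction

A deep graph neural network (GNN) oversmooths when the Dirichlet energy of its features decays exponentially with depth. Under conditions on the weights, this happens for graph convolutions (Oono & Suzuki, 2020; Cai & Wang, 2020) and for attention (Wu et al., 2023).

Rusch et al. (2022) proposed GraphCON as a remedy. It uses a GNN layer as the force in a network of damped oscillators. Their main result, Proposition 3.4, concerns the continuous model with ReLU activation, right-stochastic coupling and no weight matrices. It says that for damping $\alpha\ge1/2$ the constant steady states are not exponentially stable. They infer that oversmoothing is mitigated.

That proposition gives no lower bound on the energy. The constant steady states form a continuum, so none of them can be exponentially stable, while the continuum as a whole may still attract every trajectory. We therefore estimate the energy directly.

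**Main Contributions.**

- We bound the oversmoothing rate of the discrete network for every coupling function. We also give an explicit energy bound at finite depth, which does not involve the spectral gap.
- We show that the rate bound is optimal for ReLU graph convolutions on every connected graph with invertible adjacency matrix.
- In the model of Rusch et al., we prove that zero damping excludes oversmoothing for almost every input and every attention mechanism.
- In the same model with uniform coupling, we prove that damping $\alpha>1/\sqrt5$ forces oversmoothing, and we compute the rate.

## 2. GraphCON

Let $\mathcal G$ be a connected undirected graph with $v\ge2$ nodes and neighborhoods $\mathcal N_i$. Self-loops are allowed. For features $X\in\mathbb R^{v\times m}$, activation $\sigma$, coupling $F$ and parameters $\alpha,\gamma\ge0$, the continuous model is
$$X'=Y,\qquad Y'=\sigma(F(X,t))-\gamma X-\alpha Y. \tag{1}$$
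With $\rho=1-\alpha\Delta t$, the GraphCON network is
$$Y^{n+1}=\rho Y^n+\Delta t\,[\sigma(F(X^n,t^n))-\gamma X^n],\qquad X^{n+1}=X^n+\Delta t\,Y^{n+1}. \tag{2}$$
Setting $X^{-1}=X^0-\Delta t\,Y^0$, this reads
$$X^{n+1}=(1+\rho-\gamma\Delta t^2)X^n-\rho X^{n-1}+\Delta t^2\sigma(F(X^n,t^n)). \tag{3}$$
For $\rho=0$ the recursion is of first order. We assume $\rho\ne0$ and call $\hat\alpha=-\log|\rho|$ the *damping per layer*. An *input* is a pair $(X^0,Y^0)$, and "almost every" refers to Lebesgue measure on such pairs. The columns of $X$ are called *channels*.

**Coupling functions.** Attention layers have $F=A(X,t)XW(t)$ with $A$ right stochastic. Graph convolution corresponds to $A=P$, where $P_{ij}=1/|\mathcal N_i|$ for $j\in\mathcal N_i$ and $P_{ij}=0$ otherwise. For ReLU, the symmetrically normalized convolution reduces to this one upon dividing row $i$ of $X$ by $\sqrt{|\mathcal N_i|}$.

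**The oversmoothing rate.** The Dirichlet energy and the mean feature are
$$\mathbf E(X)=\frac1v\sum_i\sum_{j\in\mathcal N_i}\|X_i-X_j\|^2,\qquad \bar X=\frac1v\sum_iX_i .$$
For a trajectory of (2), define
$$\kappa=-\limsup_{n\to\infty}\frac1n\log\mathbf E(X^n),\qquad \Lambda=\limsup_{n\to\infty}\frac1n\log(1+\|\bar X^n\|_\infty),$$
where $\|\cdot\|_\infty$ is the largest absolute entry. For (1), replace $n$ by $t$. Oversmoothing in the sense of Rusch et al. means exactly that $\kappa>0$.

## 3. Oversmoothing Properties of GraphCON

All proofs are in the Supplementary Material (**SM**).

**Arbitrary couplings.** An oscillating solution may pass close to a constant state at a single layer. We therefore consider two consecutive layers and put
$$\mathbf E_n=\max\{\mathbf E(X^{n-1}),\mathbf E(X^n)\},\qquad R_n=\max\{\|\bar X^{n-1}\|_\infty,\|\bar X^n\|_\infty\}.$$
Let $\tau\ge1$ be the $(v-1)$-th root of the number of spanning trees of $\mathcal G$. We call a random input *$s$-spread* if it has a density bounded by $(2\pi s^2)^{-vm}$. An example is any fixed input with independent $N(0,s^2)$ noise added to its entries.

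**Theorem 3.1.** *Let the maps $X\mapsto\sigma(F(X,t^n))$ in (2) be arbitrary Borel maps.*

*(i) For almost every input,*
$$(v-1)\kappa\le v\hat\alpha+2\Lambda. \tag{4}$$

*(ii) Let the input be $s$-spread and put $s_n^2=s^2\Delta t\,|\rho|^n$. For all $n\ge1$ and $R,\eta>0$,*
$$\mathbb P\Big(\mathbf E_n\le\eta\,\frac{m\tau s_n^2}{e}\Big(\frac{s_n}{R}\Big)^{\frac2{v-1}}\ \text{ and }\ R_n\le R\Big)\le\eta^{(v-1)m}. \tag{5}$$

The proof (**SM** A.1) rests on the fact that each layer multiplies phase-space volume by $|\rho|^{vm}$, whatever its weights. Oversmoothing compresses $2(v-1)m$ directions, and only the $2m$ directions of the mean can compensate.

For example, take $|\sigma(x)|\le|x|$ and any attention layers whose weight columns have $\ell^1$ norm at most $w$. Then (3) gives $\Lambda\le\log(1+|1+\rho-\gamma\Delta t^2|+|\rho|+w\Delta t^2)$. Hence $\kappa\le\hat\alpha+O(1/v)$, uniformly over graphs.

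**The undamped network.** For bounded activations, such as tanh, we obtain much more (**SM** A.2).

**Corollary 3.2.** *Let $\alpha=0$, $\gamma\Delta t^2\le4$ and $|\sigma|\le\beta$, with arbitrary Borel couplings.*

*(i) For almost every input and every $b>5/(v-1)$, we have $\mathbf E_n\ge n^{-b}$ for all large $n$.*

*(ii) Let the input be $s$-spread and fix $B>0$. Outside an event of probability at most $2^{-3(v-1)m/4}$, every input with $3\|X^0\|_\infty+\Delta t\|Y^0\|_\infty+\beta\Delta t^2\le B$ satisfies*
$$\mathbf E_n\ge\frac{m\tau s^2\Delta t}{4e}\Big(\frac{s^2\Delta t}{B^2}\Big)^{\frac1{v-1}}\qquad\text{for all }1\le n\le2^{(v-1)/4}.$$

**Optimality.** For linear graph convolutions, each graph frequency loses volume separately, which gives $\kappa\le\hat\alpha$ almost everywhere. One might expect the same for ReLU. However, a ReLU network can move volume from the nonconstant frequencies into the mean, and it can do so at the rate that (4) allows (**SM** A.3).

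**Proposition 3.3.** *Consider (2) with $\sigma=\mathrm{ReLU}$ and $F(X,t^n)=PXW^n$.*

*(i) Suppose that $P$ is invertible, $0<\rho\le1$ and $\gamma\Delta t^2=1+\rho-\sqrt\rho$. For every $m\ge6$ and $\Lambda_0\ge0$, there are a periodic sequence $(W^n)$ and a nonempty open set of inputs on which*
$$\Lambda=\Lambda_0,\qquad\kappa=\frac{vm\hat\alpha+2(m-5)\Lambda_0}{(v-1)m+5}. \tag{6}$$

*(ii) If $P$ is singular, then $\kappa\le\hat\alpha$ for almost every input, for all weights and all $\gamma$.*

As $m\to\infty$, (6) tends to equality in (4). Thus neither of the coefficients $v$ and $2$ can be lowered. The values $\alpha=0$, $\gamma=\Delta t=1$ are admissible in (i). For these values and $m\ge6$, the ReLU network avoids oversmoothing almost everywhere for all weights if and only if $P$ is singular. In particular, boundedness of $\sigma$ cannot be dropped from Corollary 3.2.

**The continuous model.** The model analyzed by Rusch et al. is
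$$X''+\alpha X'+X=\sigma(A(X,t)X). \tag{7}$$
We assume that the right-stochastic matrix $A$ is continuous and is locally Lipschitz in $X$, uniformly on bounded time intervals. The following is proved in **SM** A.4.

**Proposition 3.4.** *(i) Let $\sigma$ be Lipschitz and $F=A(X,t)XW(t)$, with $W$ continuous and bounded. Then almost every solution of (1) satisfies $(v-1)\kappa\le v\alpha+2\Lambda$.*

*(ii) In (7), let $\alpha=0$ and let $\sigma$ be $1$-Lipschitz with $\sigma(0)=0$. For almost every input,*
$$\limsup_{t\to\infty}t^{b}\,\mathbf E(X(t))=\infty\qquad\text{for every }b>\frac3{v-1}.$$

**Damping causes oversmoothing.** Part (ii) does not extend to the range $\alpha\ge1/2$. Let $1-\mu$ be the second largest eigenvalue of $P$, and put
$$\kappa_*(\mu)=\alpha-\sqrt{\max\{\alpha^2-4\mu,0\}}.$$

**Proposition 3.5.** *Consider (7) with $A=P$.*

*(i) Let $\sigma$ be ReLU or tanh. Suppose that $\alpha>1/\sqrt5$, or that $\alpha>0$ and $P$ has no negative eigenvalue. Then every input satisfies*
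$$\kappa\ge\kappa_*(\min\{\mu,1\})>0 .$$
*For ReLU, $\kappa=\kappa_*(\mu)$ for almost every input if $\alpha<2$, and for almost every input with positive entries if $\alpha\ge2$.*

*(ii) Let $\sigma=\mathrm{ReLU}$, $\alpha=0$ and $Y(0)=bX(0)$ with $b\ge0$. If $\mathbf E(X(0))>0$, then $\mathbf E(X(t))$ does not tend to zero.*

The difficulty in (i) is that switching of the activation could pump energy into underdamped oscillations. We exclude this with one frequency multiplier that works for all graphs (**SM** A.5).

Since $1/\sqrt5<1/2$, the ReLU model oversmooths throughout the range covered by Rusch et al., although no steady state is exponentially stable. The "only if" part of their Proposition 3.3, which links the two notions, is therefore false.

## 4. Related Work

Earlier guarantees against oversmoothing restrict or modify the layers. Kiani et al. (2024) use unitary convolutions. Gruber et al. (2023) build layers that conserve an energy. Chen et al. (2025) analyze residual networks through the multiplicative ergodic theorem. Chehreghani (2026) adds fresh noise at every step of a contractive recurrent GNN. Theorem 3.1 imposes no condition on the layers beyond measurability, and randomness enters only through the input.

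In the opposite direction, Wang et al. (2025) show that linear Laplacian dynamics oversmooth, and they list a variant of GraphCON among their examples. Zhu et al. (2026) describe oversmoothing by linearizing at a synchronous equilibrium. Linearization predicts the value $\kappa_*(\mu)$. The new content of Proposition 3.5 is the global statement for the nonlinear system.

Our tools are classical. The volume identity is Liouville's theorem. Its discrete form underlies coupling layers (Dinh et al., 2015) and invertible momentum networks (Sander et al., 2021). The construction for Proposition 3.3 uses the commutator identity for elementary matrices and Whitehead's lemma (see Milnor, 1971). The proof of Proposition 3.5 uses a multiplier of the type introduced by Zames & Falb (1968), with a Popov term, and the homotopy argument of Megretski & Rantzer (1997). Such multipliers have been applied to recurrent ReLU networks, for instance by Ebihara et al. (2022).

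## 5. Conclusions

For almost every input, the oversmoothing rate of GraphCON is limited by its damping, up to a correction of order $1/v$ whose constants are optimal. The protection comes from weak damping. Strong damping, which the original analysis assumed, can force oversmoothing.

Some cases remain open. The almost-everywhere statements do not cover an exactly tied initialization $Y^0=X^0$, which we treat only in Proposition 3.5. Part (i) of that proposition does not cover state-dependent attention, or $0<\alpha\le1/\sqrt5$ when $P$ has negative eigenvalues. We do not claim that $1/\sqrt5$ is optimal.

---

# Supplementary Material

## A. Mathematical details for Section 3

Let $\boldsymbol\pi$ be the stationary distribution of $P$ and let $\Pi=\mathbf 1\boldsymbol\pi^\top$. The matrix $P$ is self-adjoint for the $\boldsymbol\pi$-weighted inner product. Its spectrum lies in $[-1,1]$, and the eigenvalue $1$ is simple. Hence $\Pi$ is a polynomial in $P$. Since $\mathcal G$ is connected, $\sqrt{\mathbf E}$ is a norm on features modulo constants.

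### A.1. Proof of Theorem 3.1

A layer is the composition of the bijections
$$(X,Y)\mapsto(X,\rho Y+f(X)),\qquad (X,Y)\mapsto(X+\Delta t\,Y,Y),$$
with $f$ Borel. By Fubini's theorem, it multiplies Lebesgue measure by $|\rho|^{vm}$. The linear map $(X^n,Y^n)\mapsto(X^{n-1},X^n)$ multiplies it by $\Delta t^{vm}$. For an $s$-spread input, $(X^{n-1},X^n)$ therefore has density at most $(2\pi s_n^2)^{-vm}$.

Let $d=(v-1)m$ and $K=\{X:\mathbf E(X)\le a,\ \|\bar X\|_\infty\le R\}$. We have $\mathbf E(X)=\frac2v\operatorname{tr}X^\top LX$, where $L$ is the combinatorial Laplacian. By the matrix-tree theorem, the nonzero eigenvalues of $L$ have product $v\tau^{v-1}$.

In an orthonormal eigenbasis of $L$, the set $K$ is the product of an $m$-cube of side $2R\sqrt v$ and a $d$-dimensional ellipsoid. The unit $d$-ball has volume at most $(2\pi e/d)^{d/2}$, and $v/d\le2/m$. Thus
$$|K|^2\le(4vR^2)^m\Big(\frac{\pi e\,va}{d}\Big)^d(v\tau^{v-1})^{-m}\le(4R^2)^m\Big(\frac{2\pi e\,a}{m\tau}\Big)^d.$$
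Multiplying by the density bound and using $4\le2\pi$ gives
$$\mathbb P(\mathbf E_n\le a,\ R_n\le R)\le\Big(\frac R{s_n}\Big)^{2m}\Big(\frac{e\,a}{m\tau s_n^2}\Big)^{d}. \tag{8}$$
This is (5).

For (i), take a standard Gaussian input. Let $k,l$ be rationals with $(v-1)k>v\hat\alpha+2l$. By (8),
$$\mathbb P(\mathbf E_n\le e^{-kn},\ R_n\le e^{ln})\le C\exp\big(-nm[(v-1)k-v\hat\alpha-2l]\big)\to0 .$$
So the inputs for which this event holds for all large $n$ form a null set. An input violating (4) lies in such a set for some $k<\kappa$ and $l>\Lambda$, and there are countably many pairs $(k,l)$. ∎

### A.2. Proof of Corollary 3.2

Let $U_n$ be the Chebyshev polynomial of the second kind, evaluated at $1-\gamma\Delta t^2/2\in[-1,1]$. Then $|U_n|\le n+1$, and (3) gives
$$X^n=U_nX^0-U_{n-1}X^{-1}+\Delta t^2\sum_{j<n}U_{n-1-j}\,\sigma(F(X^j,t^j)).$$
Hence an input satisfying the bound by $B$ in (ii) has $R_n\le Bn^2$ for all $n\ge1$.

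For a Gaussian input, (8) gives
$$\mathbb P(\mathbf E_n\le n^{-b},\ R_n\le Bn^2)\le Cn^{-m(b(v-1)-4)}.$$
This is summable for $b>5/(v-1)$. The Borel–Cantelli lemma, applied for integer $B$ and rational $b$, proves (i).

For (ii), use (5) with $\eta=1/2$ and $R=Bn^2$. In the stated range, $n^{-4/(v-1)}\ge1/2$. The union of the exceptional events has probability at most $2^{(v-1)/4-(v-1)m}\le2^{-3(v-1)m/4}$. ∎

### A.3. Proof of Proposition 3.3

We prove (i) in five steps.

**Step 1: a rotating frame.** Replace $X^n$ by $\rho^{-n/2}X^n$ and absorb a positive factor into $W^n$. Then (3) becomes
$$X^{n+1}=X^n-X^{n-1}+\sigma(PX^nW^n).$$
Let $J=\begin{pmatrix}1&-1\\1&0\end{pmatrix}$, so that $J^3=-I$. Write $x_a^n$ for channel $a$ of $X^n$, and put
$$Z_a^n=(J^{-n}\otimes I)(x_a^n,x_a^{n-1})\in\mathbb R^2\otimes\mathbb R^v,\qquad k_n=J^{-n-1}e_1,\qquad\ell_n=e_1^\top J^n.$$
The recursion becomes
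$$Z_b^{n+1}=Z_b^n+k_n\otimes\sigma\Big(\sum_aW^n_{ab}\,(\ell_n\otimes P)Z_a^n\Big).$$
We group the layers into *blocks* of six. In each block, we let only one column of one weight matrix be nonzero. Since $k_{n+3}=-k_n$ and $\ell_{n+3}=-\ell_n$, a block can perform
$$Z_b\leftarrow Z_b\pm k_j\otimes\sigma\Big(\sum_ac_a(\ell_j\otimes P)Z_a\Big), \tag{9}$$
with either sign, any $j\in\{0,1,2\}$ and any real $c_a$. Here
$$\ell_0=(1,0),\quad\ell_1=(1,-1),\quad\ell_2=(0,-1),\qquad k_0=-e_2,\quad k_1=-e_1-e_2,\quad k_2=-e_1 .$$
The matrices $B_j=k_j\ell_j$ span the traceless $2\times2$ matrices. For each $r\ge2$, their products of length $r$ span $\mathbb R^{2\times2}$.

For $a\ne b$, let $T_{ba}(M)$ be the shear $Z_b\leftarrow Z_b+MZ_a$. For distinct $a,b,c$,
$$T_{ba}(M)T_{ba}(M')=T_{ba}(M+M'),$$
$$T_{bc}(M)T_{ca}(M')T_{bc}(-M)T_{ca}(-M')=T_{ba}(MM'). \tag{10}$$
Suppose that, among at least three channels, we can perform all shears by real multiples of finitely many given matrices. By these identities, we can then perform all shears by elements of the algebra that those matrices generate. Expanding in a fixed basis of products bounds the number of blocks independently of the element.

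**Step 2: shears valid for all inputs.** Since $\sigma(u)-\sigma(-u)=u$, two blocks perform $T_{ba}(cB_j\otimes P)$. The generated algebra contains $\mathbb R^{2\times2}\otimes P^r$ for all $r\ge2$. As $P$ is invertible, it contains $I\otimes q(P)$ for every polynomial $q$.

Let $M$ be an invertible matrix of this form, so that $M^{-1}$ has the same form. Put $S(M)=T_{b1}(M)T_{1b}(-M^{-1})T_{b1}(M)$. Then $S(M)S(-I)$ performs
$$(Z_1,Z_b)\leftarrow(M^{-1}Z_1,MZ_b). \tag{11}$$

**Step 3: shears that distinguish nodes.** Let $\zeta=(1,-1)^\top$, so that $\ell_j\zeta\ne0$ for all $j$. Define a reference state of the first five channels by
$$Z_1^*=Z_2^*=Z_3^*=0,\qquad Z_4^*=\zeta\otimes P^{-1}(1,2,\dots,v)^\top,\qquad Z_5^*=\zeta\otimes\mathbf 1 .$$
For $1\le i\le v$, put
$$y=\frac{1}{\ell_j\zeta}(\ell_j\otimes P)\big(Z_4-(i-\tfrac12)Z_5\big).$$
At the reference state, $y_r=r-i+\frac12$. Near that state and for small $u$, we therefore have $\sigma(u+y)-\sigma(y)=D_iu$, where $D_i$ is the coordinate projection onto $\{i,\dots,v\}$. Taking $u=c(\ell_j\otimes P)Z_a$, two blocks (9) perform $T_{ba}(cB_j\otimes D_iP)$ for distinct $a,b\in\{1,2,3\}$.

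These shears fix the reference state. Hence every finite product of them is performed exactly on some neighborhood of that state.

Differences of the generators give $B_j\otimes e_ie_i^\top P$. Multiply such matrices along a walk from $i$ to $i'$ with at least one edge. This shows that the generated algebra contains $\mathbb R^{2\times2}\otimes e_ie_{i'}^\top P$ for all $i,i'$. Since $P$ is invertible, the algebra is all of $\mathbb R^{2v\times2v}$.

Every elementary transvection of $(Z_1,Z_2,Z_3)\in\mathbb R^{6v}$ is such a shear or a commutator of two such shears. By Gaussian elimination, we can thus apply any matrix of determinant one to $(Z_1,Z_2,Z_3)$ near the reference state. The number of blocks is bounded independently of the matrix.

**Step 4: one period.** Let $\theta,g>0$ satisfy
$$\theta^{(v-1)m+5}g^{m-5}=1. \tag{12}$$
Put $M_b=\theta I$ for $2\le b\le5$, and $M_b=I\otimes(\theta(I-\Pi)+g\Pi)$ for $b\ge6$. By (12), the matrix $M_1=\theta M_2\cdots M_m$ has determinant one.

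First apply $M_1$ to $Z_1$, using Step 3. Then apply (11) with $M=M_b$ for $b=2,\dots,m$. The combined effect is to multiply the constant components $(I\otimes\Pi)Z_b$, $b\ge6$, by $g$, and all other components by $\theta$.

After padding with empty blocks, this takes $N$ layers, where $N$ is a multiple of six that does not depend on $\theta$ or $g$. It is valid whenever $(Z_1,\dots,Z_5)$ lies in a certain neighborhood of the reference state. By homogeneity of ReLU, it is valid on the open cone generated by that neighborhood. The period multiplies these five channels by $\theta$, so the cone is invariant and the period can be repeated indefinitely.

**Step 5: the rates.** Let $\kappa_0\ge0$ be the value in (6), and choose
$$\theta=e^{N(\hat\alpha-\kappa_0)/2},\qquad g=e^{N(\hat\alpha/2+\Lambda_0)}.$$
Then (12) holds. In the original variables, a period multiplies the constant components of the channels $b\ge6$ by $e^{N\Lambda_0}$, and everything else by $e^{-N\kappa_0/2}$.

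Within a period, the norm of the state and $\mathbf E_n$ grow by at most a constant factor. For $\mathbf E_n$, this holds because $X\mapsto\sigma(PXW^n)$ is Lipschitz and preserves constant features. Therefore $\kappa=\kappa_0$ and $\Lambda=\Lambda_0$ for all inputs in the cone with $\mathbf E(X^0)>0$ and $\boldsymbol\pi^\top x_6^0\ne0$. These inputs form a nonempty open set, which proves (i).

**Part (ii).** Let $P\xi=0$ with $\xi\ne0$. Then $\xi$ is not constant. The characteristic roots of the unforced scalar recursion (3) have product $\rho$. So that recursion has a real solution $u_n$ with $\limsup|u_n|^{2/n}\ge|\rho|$.

Adding a multiple of $u_n\xi$ to the first channel maps solutions of (3) to solutions. Since $\sqrt{\mathbf E}$ is a seminorm, each of the resulting parallel lines of inputs contains at most one point with $\kappa>\hat\alpha$. Fubini's theorem completes the proof. ∎

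### A.4. Proof of Proposition 3.4

The vector field is locally Lipschitz with linear growth, so the flow is global. It multiplies volume by $e^{-\alpha vmt}$. For a smooth force this is Liouville's formula. In general, mollify the force in $X$. The divergence remains $-\alpha vm$, and the flows and their inverses converge locally uniformly, so the identity passes to the limit.

Put $\delta=X-\mathbf 1\bar X$. Since $AX=\mathbf 1\bar X+A\delta$, we have
$$\delta''+\alpha\delta'=O(\|\delta\|),\qquad\bar X''+\alpha\bar X'=\sigma(\bar XW)-\gamma\bar X+O(\|\delta\|). \tag{13}$$
For any $C^2$ function $u$, Duhamel's formula for $u(t+1)$ gives
$$\|u'(t)\|\le C\sup_{[t,t+1]}\big(\|u\|+\|u''+\alpha u'\|\big). \tag{14}$$

For (i), fix $M$ and $k,l>0$. Let $S$ be the set of inputs with $\|\delta\|\le Me^{-kt/2}$ and $\|\bar X\|\le Me^{lt}$ for all $t\ge0$. By (13) and (14), the derivatives satisfy the same bounds up to a constant factor. Comparing volumes at time $t$ gives
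$$e^{-\alpha vmt}|S|\le Ce^{(2l-(v-1)k)mt}.$$
Thus $S$ is null if $(v-1)k>v\alpha+2l$. A countable union over $M,k,l$ proves (i).

For (ii), let $S$ be the set of inputs of norm at most $M$ with $\|\delta\|\le M(1+t)^{-b/2}$ for all $t\ge0$. By (13), each entry $c$ of $\bar X$ satisfies
$$c''+V'(c)=O(1),\qquad V(c)=\int_0^c(z-\sigma(z))\,dz\ge0 .$$
The function $H=\frac12c'^2+V(c)$ obeys $H'\le C\sqrt H$. Hence $|c'|\le C(1+t)$ and $|c|\le C(1+t)^2$. Using (14) for $\delta'$, we obtain
$$|S|\le C(1+t)^{3m-b(v-1)m}\to0 .$$
A union over integer $M$ and rational $b>3/(v-1)$ finishes the proof. ∎

### A.5. Proof of Proposition 3.5

The channels decouple, so we consider a single channel $x(t)\in\mathbb R^v$. Inner products and norms are weighted by $\boldsymbol\pi$.

**Lemma A.1.** *Under the assumptions of Proposition 3.5(i), every solution satisfies $x'\in L^2(0,\infty)$.*

*Proof.* **The multiplier.** Take $k=1/5$ if $\alpha^2>1/5$, and $k=0$ otherwise. Put $q=k/\alpha$. Since $k<\alpha^2$, there is $a>0$ with $a-qa^2=1/(4\alpha)$. Define
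$$G(\omega)=\frac1{1-\omega^2+i\alpha\omega},\qquad M(\omega)=\frac{i\omega}{a+i\omega}-iq\omega,\qquad r(\omega)=\frac{\omega^2}{a^2+\omega^2}.$$
Write $\xi=\omega^2$. Then $\operatorname{Re}M=r$ and $\alpha\omega\operatorname{Im}M=r(\frac14-k\xi)$. For real $\lambda$, it follows that
$$\operatorname{Re}[\overline M(1-\lambda G)]=r|G|^2Q_\lambda,\qquad Q_\lambda=(1-\xi)^2+\alpha^2\xi-\lambda\big(\tfrac34-(1-k)\xi\big).$$
We have $Q_0=|G|^{-2}>0$ and
$$Q_1=(\xi-\tfrac12)^2+(\alpha^2-k)\xi>0 .$$
For $k=1/5$ we also have
$$Q_{-1}=(\xi-\tfrac{13}{10})^2+\tfrac3{50}+(\alpha^2-\tfrac15)\xi>0 .$$
Now $Q_\lambda$ is affine in $\lambda$, and $|G|^2Q_\lambda\to1$ as $\xi\to\infty$. Hence there is $c_0>0$ such that
$$\operatorname{Re}[\overline M(1-\nu\lambda G)]\ge c_0\,r \tag{15}$$
for all $\omega$, all $\nu\in[0,1]$ and all eigenvalues $\lambda$ of $P$.

**An integral inequality.** Let $z\in H^1(\mathbb R)$ be scalar, and put $w=\sigma(z)$ and $f=z-w$. Define $\Phi(z)=\int_0^z(y-\sigma(y))\sigma'(y)\,dy$, so that $0\le\Phi(z)\le z^2/2$. Both $\sigma(y)$ and $y-\sigma(y)$ are nondecreasing and vanish at zero. Therefore
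$$fw\ge0,\qquad fw'=(\Phi(z))',\qquad f(t)\big(w(t)-w(t-s)\big)\ge\Phi(z(t))-\Phi(z(t-s)).$$
Integrate these relations over $t$, and average the last one against $ae^{-as}\,ds$ on $s>0$. Parseval's identity gives
$$\operatorname{Re}\int\overline{(\varepsilon+M)\hat w}\,\hat f\,d\omega\ge0\qquad\text{for all }\varepsilon\ge0. \tag{16}$$

For $h\in L^2(0,\infty)$ and $\nu\in[0,1]$, consider
$$x''+\alpha x'+x=\sigma(\nu Px)+h,\qquad x=0\text{ for }t\le0. \tag{17}$$
Suppose that $x\in L^2$. Then $w=\sigma(\nu Px)\in L^2$ and $\hat x=G(\hat w+\hat h)$, so $x\in H^2$. Apply (16) to each entry of $z=\nu Px$, sum with the weights $\boldsymbol\pi$, and decompose into eigenspaces of $P$. This yields
$$\sum_\lambda\int\operatorname{Re}[(\varepsilon+\overline M)(1-\nu\lambda G)]\,\|\hat w_\lambda\|^2\le\int|(\varepsilon+M)G|\,\|\hat w\|\,\|\hat h\|. \tag{18}$$

**Homotopy.** Fix $\nu_0<1$. For $\nu\le\nu_0$ and $\omega$ near zero, $\operatorname{Re}(1-\nu\lambda G)\ge(1-\nu_0)/2$. Away from zero, $r$ is bounded below. By (15), for small $\varepsilon>0$ the coefficient on the left of (18) has a positive lower bound. Since $(\varepsilon+M)G$ is bounded, there is $K$ such that
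$$\|x\|_{L^2}\le K\|h\|_{L^2}\qquad\text{whenever }\nu\le\nu_0\text{ and }x\in L^2 .$$

Call $\nu$ *good* if $x\in L^2$ for every $h$. Clearly $0$ is good. If $\nu\le\nu_0$ is good, causality gives the same bound on every interval $(0,T)$. A solution with parameter $\nu'$ solves (17) with parameter $\nu$ and an extra forcing of norm at most $|\nu-\nu'|\,\|x\|$. For $|\nu-\nu'|\le1/(2K)$, we get $\|x\|_{L^2(0,T)}\le2K\|h\|_{L^2}$ for all $T$, so $\nu'$ is good. Thus every $\nu<1$ is good.

**The limit $\nu\to1$.** Use (18) with $\varepsilon=0$, together with (15) and the bound $|MG|+|\omega G|\le C\sqrt r$. We obtain first $\|\sqrt r\,\hat w\|_{L^2}\le C\|h\|_{L^2}$ and then $\|x'\|_{L^2}\le C\|h\|_{L^2}$, with $C$ independent of $\nu<1$. By continuous dependence on bounded intervals, the last bound also holds for $\nu=1$.

Finally, multiply any solution of (7) by a smooth cutoff that equals $0$ for $t\le0$ and $1$ for $t\ge1$. The product solves (17) with $\nu=1$ and a continuous, compactly supported $h$. ∎

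Now put $c=\boldsymbol\pi^\top x$ and $\delta=x-c\mathbf 1$. On $\ker\Pi$, the linear equation
$$\delta''+\alpha\delta'+(I-P)\delta=0 \tag{19}$$
has spectral abscissa $-\kappa_*(\mu)/2$. For initial data outside a proper subspace, its energy decays at exactly the rate $\kappa_*(\mu)$.

**Part (i) for tanh.** The forcing is bounded, so $x$ and its first three derivatives are bounded. Lemma A.1 and uniform continuity give $x'\to0$ and $x''\to0$. Hence $x-\tanh(Px)\to0$. Since $\|\tanh(Px)\|_\infty\le\tanh\|x\|_\infty$, this forces $x\to0$.

It follows that $(I-\Pi)\tanh(c\mathbf 1+P\delta)=P\delta+o(\|\delta\|)$. So $\delta$ solves (19) with right side $o(\|\delta\|)$, and Grönwall's inequality gives $\kappa\ge\kappa_*(\mu)$.

**Part (i) for ReLU.** Put $w=\sigma(Px)\ge0$, $u=w-Px\ge0$ and $p=c'+\alpha c$. Then
$$p'=\boldsymbol\pi^\top u\ge0,\qquad c''+\alpha c'+c=\boldsymbol\pi^\top w,\qquad\delta''+\alpha\delta'+(I-P)\delta=(I-\Pi)u. \tag{20}$$

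*Case 1: $p(t)>0$ for some $t$.* This includes all inputs with positive entries. As $p$ is nondecreasing, $\liminf c>0$. Let $\varphi\ge0$ be smooth, compactly supported and equal to $1$ on $[0,1]$. For large $t$, integration by parts and Lemma A.1 give
$$\int_t^{t+1}\boldsymbol\pi^\top u\le\int\varphi(s-t)\,p'(s)\,ds=\int(\alpha\varphi-\varphi')(s-t)\,c'(s)\,ds\to0 .$$
Since $u\ge0$, we have $\|u\|\le C\boldsymbol\pi^\top u$. Duhamel's formula in (20) now gives $\delta\to0$.

Therefore $Px>0$ from some integer time on, and from then on $\delta$ solves (19). Thus $\kappa\ge\kappa_*(\mu)$. Equality holds unless the state at that integer time lies in a fixed proper subspace. The flow multiplies volume by a positive constant, so the exceptional inputs form a null set.

*Case 2: $p\le0$ for all $t$.* Then $e^{\alpha t}c$ is nonincreasing, so $c\le|c(0)|e^{-\alpha t}$. Fix $0<r<\kappa_*(1)/2$. Then $2r<\alpha$ and $1-\alpha r+r^2>0$. The function $y=e^{rt}(c'+(\alpha-r)c)$ satisfies
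$$y'=e^{rt}\boldsymbol\pi^\top w-(1-\alpha r+r^2)e^{rt}c\ge e^{rt}\boldsymbol\pi^\top w-Ce^{(r-\alpha)t}.$$
Suppose that $\int_0^\infty e^{rt}\boldsymbol\pi^\top w=\infty$. Then $y\to\infty$. Since $(e^{(\alpha-r)t}c)'=e^{(\alpha-2r)t}y$, we get $e^{(\alpha-r)t}c\to\infty$, which contradicts the bound on $c$.

So $e^{rt}w\in L^1$. Duhamel's formula for $x''+\alpha x'+x=w$ gives $\|x\|+\|x'\|=O(e^{-rt})$. Hence $\kappa\ge\kappa_*(1)$. As $\kappa_*$ is nondecreasing, the two cases prove the lower bound.

It remains to show that Case 2 is null when $\alpha<2$. Put $\omega=\sqrt{1-\alpha^2/4}$ and $z=e^{\alpha t/2}c$. By (20), $z''+\omega^2z\ge0$. Integrating against $\sin\omega(t-t_0)$ over $[t_0,t_0+\pi/\omega]$ gives
$$z(t_0)+z(t_0+\pi/\omega)\ge0 .$$
If $c$ were ever negative, it would stay negative, contradicting this inequality. Thus $0\le c\le c(0)e^{-\alpha t}$.

The inputs of Case 2 are therefore covered by countably many sets whose images at time $t$ have volume $O(e^{-(\alpha+(2v-1)r)t})$. For $r$ close to $\alpha/2$, this is $o(e^{-\alpha vt})$. By the volume identity of A.4, these sets are null.

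**Part (ii).** Choose a channel with $x(0)$ nonconstant, and suppose that $\delta\to0$. For $\alpha=0$, (20) gives
$$c''=\boldsymbol\pi^\top u\ge\max\{-c,0\}.$$
If $c'>0$ at some time, then $c\to\infty$, and so $u=0$ eventually.

Otherwise $c$ is nonincreasing. It cannot become negative, since $c''$ would then have a positive lower bound from that time on. Hence $c'(0)=b\,c(0)\ge0$. As $c'$ is nondecreasing and nonpositive, this forces $c'\equiv0$ and $u\equiv0$.

In both cases, $\delta''+(I-P)\delta=0$ for large $t$. Each eigencomponent of $\delta$ is then a sinusoid that tends to zero, so $\delta$ vanishes for large $t$. The states that are constant across nodes form an invariant subspace. Backward uniqueness therefore gives $\delta(0)=0$, a contradiction. ∎
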